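# Estimating the error variance in additive regression with dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one random covariate and a regression function of Hölder exponent $\beta<1/4$, covariate matching estimates the error variance at the rate $n^{-4\beta/(1+4\beta)}$. This rate is known to persist in additive models with independent covariates. We show that it can fail under dependence. Consider two or more scalar covariates whose joint density is unknown, bounded and bounded away from zero, and errors that are independent of the covariates and have a bounded fourth moment. The minimax root mean square error is then $n^{-\lambda+o(1)}$, where $\lambda$ is twice the harmonic mean of the two smallest Hölder exponents, each truncated at $1/4$. A covariate-matched U-statistic with signed weights attains $n^{-\lambda}$. For a common exponent $\beta<1/4$ the risk is $n^{-2\beta}\exp\{-(\log n)^{1/2+o(1)}\}$. In this case the one-covariate rate is restored if the joint density lies in a Hölder ball of exponent above $2\beta(1-4\beta)/(3+4\beta)$, and is not restored if the exponent is below this value.

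*AMS 2020 subject classifications.* Primary 62G08; secondary 62C20, 62G20.

*Key words and phrases.* Covariate-matched U-statistic, minimax rate, Gaussian copula, unknown design density, higher order influence function.

## 1. Introduction

Suppose we observe independent and identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i=(X_{i1},\dots,X_{ip})$ and

$$Y_i=r(X_i)+\varepsilon_i=r_1(X_{i1})+\dots+r_p(X_{ip})+\varepsilon_i .$$

The errors are centered and independent of the covariates. The parameter of interest is their variance $\sigma^2$. In this introduction the $X_{ij}$ take values in $[0,1]$, and $r_j$ has Hölder exponent $\beta_j$, with $\beta_1\le\dots\le\beta_p$. Rates refer to the root mean square error.

For $p=1$, Müller, Schick and Wefelmeyer (2003) proposed the covariate-matched U-statistic

$$U=\frac1{n(n-1)}\sum_{i\ne j}\frac12(Y_i-Y_j)^2W_{ij},\tag{1.1}$$

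whose weights depend only on the covariates. They proved that it is efficient if $\beta_1>1/4$ and the covariate density is continuous and positive. Below $1/4$, matching still has an advantage, because a random sample contains pairs much closer than $1/n$. These pairs give the rate $n^{-4\beta_1/(1+4\beta_1)}$ with no smoothness of the density; see Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), and Shen, Gao, Witten and Han (2020), who prove optimality. An equidistant design allows only $n^{-2\beta_1}$ (Wang, Brown, Cai and Levine, 2008).

An additive model is usually no harder than its roughest component. For estimating $r$, this holds when the joint density is bounded and bounded away from zero (Stone, 1985). For estimating $\sigma^2$, Shen et al. (2020) obtain it when the covariates are mutually independent. We know of no matching bounds for dependent covariates when $\beta_1<1/4$.

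We show that the principle fails for $\sigma^2$ under Stone's condition on the density. For $p\ge2$ and errors with bounded fourth moment, the minimax rate is $n^{-\lambda+o(1)}$, where

$$\lambda=\begin{cases}1/2,&1/4\le\beta_1,\\[2pt] 4\beta_1/(1+4\beta_1),&\beta_1<1/4\le\beta_2,\\[2pt] 4\beta_1\beta_2/(\beta_1+\beta_2),&\beta_2<1/4.\end{cases}\tag{1.2}$$

Thus the second roughest component changes the exponent exactly when its own smoothness is below $1/4$, and further components never change it. If $\beta_1=\beta_2<1/4$, then $\lambda=2\beta_1$, and the whole polynomial gain from close pairs is lost. The lower bound uses only normal errors and densities that converge uniformly to one.

Two lines of work are closest to this result. Aronow and Lopatto (2026) consider an unstructured function of $d$ variables with smoothness $1<s<d/4$, a rough design density, and error laws that may vary with the covariate. They identify the exponent $2(s+1)/(d+4)$; the upper bound was also found by Dobriban, Mukherjee, Robins and Wang (2026). In that model a rough density costs nothing if $s\le1$, so the loss in (1.2) has a different cause. In high-dimensional linear regression, Verzelen and Gassiat (2018) and Kong and Valiant (2018) show by moment matching that an unknown covariance matrix makes variance estimation harder. In our problem the covariates have fixed dimension, and the corresponding dependence must be hidden in a bounded density.

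Section 2 constructs weights for which (1.1) attains $n^{-\lambda}$, and Section 3 proves the lower bound. Both sections allow vector-valued $X_{ij}$, subject to a restriction stated in Theorem 1. The last two sections treat a common exponent $\beta<1/4$. Section 4 shows that the factor $n^{o(1)}$ is really present and has the form $\exp\{-(\log n)^{1/2+o(1)}\}$. Section 5 finds the critical smoothness of the density above which the one-covariate rate returns.

## 2. The covariate-matched U-statistic in the additive model

From now on $p\ge2$, and the $j$-th block $X_{ij}$ takes values in $[0,1]^{d_j}$. Fix constants $M,H>0$ and $B>1$.

ASSUMPTION 1. The error is independent of the covariates, $E\varepsilon=0$, and $E\varepsilon^4\le M$.

ASSUMPTION 2. The covariate vector has a density $g$ with $1/B\le g\le B$.

ASSUMPTION 3. The function $r_j$ and its derivatives up to order $\lceil s_j\rceil-1$ are bounded by $H$. Those of the highest order are Hölder with constant $H$ and exponent $s_j-\lceil s_j\rceil+1$.

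Put $\beta_j=s_j/d_j$, number the blocks so that $\beta_1\le\dots\le\beta_p$, and set $\bar\beta_j=\min(\beta_j,1/4)$. Then (1.2) reads

$$\lambda=\frac{4\bar\beta_1\bar\beta_2}{\bar\beta_1+\bar\beta_2}.$$

The minimax risk is

$$R_n=\inf_{\hat\sigma^2}\ \sup\ \{E(\hat\sigma^2-\sigma^2)^2\}^{1/2},$$

with the supremum over all models satisfying Assumptions 1 to 3. For $0<\gamma\le1$ we write $R_n(\gamma)$ if we also require $|g(x)-g(x')|\le H|x-x'|^\gamma$. Positive constants $c,C$ depend only on the fixed parameters of the model. All bounds are asserted for sufficiently large $n$.

THEOREM 1. *Suppose Assumptions 1 and 3 hold, and that $s_1\le1$ or $\bar\beta_1=\bar\beta_2$. Then there are symmetric, possibly negative weights depending only on the covariates such that, for every covariate distribution,*

$$E(U-\sigma^2)^2\le Cn^{-2\lambda}.$$

PROOF. Let $\mathcal V\subset\mathbb R^n$ be a subspace of dimension $\nu\ge1$ that depends only on the covariates and is orthogonal to $(1,\dots,1)$. Let $\Pi$ be the orthogonal projection onto it. The rows of $\Pi$ sum to zero, so the weights $W_{ij}=-n(n-1)\Pi_{ij}/\nu$ give $U=Y^\top\Pi Y/\nu$.

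Identify a function with its vector of values at $X_1,\dots,X_n$, and put $t=|\Pi r|^2/\nu$. Then

$$U-\sigma^2=t+2r^\top\Pi\varepsilon/\nu+(\varepsilon^\top\Pi\varepsilon/\nu-\sigma^2).$$

Given the covariates, the last two terms have second moments at most $4\sigma^2t/\nu$ and $2M/\nu$. Hence

$$E[(U-\sigma^2)^2\mid X_1,\dots,X_n]\le C(t^2+1/\nu).\tag{2.1}$$

First let $\bar\beta_1=\bar\beta_2$. Sums of piecewise polynomials in the single blocks provide a space of dimension at most $n/2$ that contains the constants and approximates $r$ uniformly within $Cn^{-\beta_1}$. Take its orthogonal complement for $\mathcal V$. Then $\nu\ge n/2$ and $t\le Cn^{-2\beta_1}$, and (2.1) gives the result.

Now let $s_1\le1$. Divide $[0,1]^{d_1}$ into $K\ge n$ equal cubes, with

$$K\asymp n^{2\bar\beta_2/(\bar\beta_1+\bar\beta_2)},\qquad k=\lfloor n^2/(24K)\rfloor .$$

Let $Z$ be $n$ minus the number of cubes occupied by $X_{11},\dots,X_{n1}$. There are at least $Z/2$ disjoint pairs of observations that share a cube. By convexity and the Bonferroni inequality,

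$$EZ\ge n-K+K(1-1/K)^n\ge n^2/(6K).$$

Deleting an observation lowers $Z$ by one if the observation shares its cube, and otherwise leaves $Z$ unchanged. At most $2Z$ observations share a cube, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2EZ$. By Chebyshev's inequality, $k$ disjoint pairs exist except on an event of probability at most $C/k$. On that event set all weights to zero.

Otherwise choose $k$ such pairs $(i,i')$. Choose also a space $\mathcal S$ of dimension at most $k/2$ containing a function $f$ with $\|r_2+\dots+r_p-f\|_\infty\le Ck^{-\beta_2}$; piecewise polynomials again suffice. Let $\mathcal V$ consist of the vectors in the span of the $e_i-e_{i'}$ that are orthogonal to $\mathcal S$. Then $\nu\ge k/2$, and

$$|\Pi r|^2=|\Pi(r-f)|^2\le\frac12\sum_{(i,i')}\{(r-f)(X_i)-(r-f)(X_{i'})\}^2\le Ck(K^{-2\beta_1}+k^{-2\beta_2}).$$

Each of $K^{-2\beta_1}$, $k^{-2\beta_2}$ and $k^{-1/2}$ is at most $Cn^{-\lambda}$. The result follows from (2.1). □

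REMARK 1. The restriction in Theorem 1 holds automatically if $d_1\le4$, since $s_1>1$ then implies $\beta_1>1/4$. In particular, it holds for scalar covariates.

## 3. Construction of least favorable priors

THEOREM 2. *For all dimensions $d_j$ and all smoothness indices $s_j>0$,*

$$R_n\ge n^{-\lambda}\exp\{-C(\log n\,\log\log n)^{1/2}\}.$$

*This remains true if the errors are known to be normal. Hence $R_n=n^{-\lambda+o(1)}$ if $s_1\le1$ or $\bar\beta_1=\bar\beta_2$.*

As in Aronow and Lopatto (2026), we draw $g$ and $r$ jointly and absorb the normalization of $g$ into the prior. Designs driven by the latent Gaussian field are also familiar from preferential sampling (Diggle, Menezes and Su, 2010). Here we couple two fields through a Gaussian copula. Given the covariates, their covariance is then explicit.

For $j=1,2$ let $k_j$ be a positive integer and $K_j=k_j^{d_j}$. Choose a smooth function $\psi_j\ge0$ with support in $(-1,1)^{d_j}$ such that $\sum_{t\in\mathbb Z^{d_j}}\psi_j(u-t)^2=1$. For a coefficient vector $z$, define

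$$Z_j(x)=\sum_{t\in\{0,\dots,k_j\}^{d_j}}z_{jt}\,\psi_j(k_jx_j-t).$$

Let $\Phi_j$ be the matrix with $(i,t)$ entry $\psi_j(k_jX_{ij}-t)$, and put

$$N_j=\Phi_j\Phi_j^\top-I,\qquad N=\begin{pmatrix}N_1&0\\0&N_2\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

Call distinct indices $i,i'$ *$j$-neighbors* if $|X_{ij}-X_{i'j}|_\infty\le2/k_j$. The entries of $N_j$ lie in $[0,1]$ and vanish except at $j$-neighbors.

An *alternating walk* is a sequence $i_0,\dots,i_\ell$, with $\ell\ge1$, whose steps join 1-neighbors and 2-neighbors in turn, starting with either type. We call the covariates *acyclic* if no such walk has $i_\ell=i_0$. In that case no alternating walk repeats an index, and $JN$ is nilpotent.

Put $\vartheta=8^{d_1+d_2}B^2n^2/(K_1K_2)$. If $g\le B$ and $\vartheta\le1/2$, then

$$P(\text{not acyclic})\le2\vartheta,\qquad P\big((N_2N_1)^m\ne0\big)\le2\vartheta+Bn\vartheta^m.\tag{3.1}$$

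To see this, take a shortest closed alternating walk. Its indices are distinct apart from the endpoints. If its length is odd, the first and last steps have the same type, and we merge them by deleting $i_0$. In either case we obtain a cycle of $2q$ distinct indices, with $q$ disjoint pairs within distance $4/k_1$ in the first block and $q$ disjoint pairs within distance $4/k_2$ in the second. The expected number of such cycles is at most $\vartheta^q$. Summing over $q\ge1$ gives the first bound. The second follows by counting walks of length $2m$ with distinct indices in the same way.

For $0\le a<1$ let

$$c_a(u,v)=(1-a^2)^{-1/2}\exp\Big\{\frac{2auv-a^2(u^2+v^2)}{2(1-a^2)}\Big\}.$$

This is the standard bivariate normal density with correlation $a$, divided by the product of its marginals.

LEMMA 1. *Let the covariates be acyclic. Multiply the standard normal density of $z$ by $\prod_ic_a(Z_1(X_i),Z_2(X_i))$. The product is proportional to a centered normal density under which every coordinate of $z$ has variance one. Under this law, the values of $(Z_1-aZ_2)/(1-a^2)$ at $X_1,\dots,X_n$ have covariance matrix*

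$$\frac1{1-a^2}\,I+\sum_{k\ge0}a^{2k}N_1(N_2N_1)^k,\tag{3.2}$$

*and those of $(Z_1+Z_2)/(1+a)$ have covariance matrix*

$$\frac2{1+a}\,I+(I\ \ I)\,N(I-aJN)^{-1}(I\ \ I)^\top.\tag{3.3}$$

PROOF. Put $\Phi=\operatorname{diag}(\Phi_1,\Phi_2)$, $\Lambda=I+aJ$ and $Q=\Lambda^{-1}-I$. The product is proportional to $\exp(-z^\top A_az/2)$, where $A_a=I+\Phi^\top Q\Phi$. Since $\Phi\Phi^\top=I+N$ and $\Lambda Q=-aJ$,

$$I+Q\Phi\Phi^\top=\Lambda^{-1}(I-aJN).$$

Nilpotence of $JN$ gives $\det A_a=\det\Lambda^{-1}>0$ for all $a\in[0,1)$. As $A_0=I$, continuity shows that $A_a$ is positive definite. The Woodbury formula gives

$$A_a^{-1}=I+a\Phi^\top(I-aJN)^{-1}J\Phi.$$

Its first diagonal block is

$$I+\sum_{k\ge0}a^{2k+2}\,\Phi_1^\top N_2(N_1N_2)^k\Phi_1.$$

A nonzero diagonal entry in this sum requires an alternating walk that begins and ends with steps of type 2, and whose endpoints are equal or are 1-neighbors. Either possibility yields a closed alternating walk. The second block is treated in the same way, so all variances equal one.

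Finally,

$$\Phi A_a^{-1}\Phi^\top=(I+N)(I-aJN)^{-1}\Lambda=\Lambda+\Lambda N(I-aJN)^{-1}\Lambda .$$

Hence $\Lambda^{-1}\Phi z$ has covariance matrix $\Lambda^{-1}+N(I-aJN)^{-1}$. The first half of this vector holds the values of $(Z_1-aZ_2)/(1-a^2)$, and the sum of its two halves holds those of $(Z_1+Z_2)/(1+a)$. This gives (3.2) and (3.3). □

We now use $m+1$ pairs of fields $(Z_{l1},Z_{l2})$, with separate coefficients and with parameters $a_0,\dots,a_m\in[0,1/2]$. Let $z$ collect all coefficients, and let $\pi$ be its standard normal law. Set

$$T=4(\log n)^{1/2},\qquad\Omega=\{|z|_\infty\le T\},\qquad\eta_n=T^2\sum_la_l,$$

and define

$$w_z=\prod_{l=0}^mc_{a_l}(Z_{l1},Z_{l2}),\qquad g_z=\frac{w_z}{\int w_z},\qquad\pi^*(dz)\propto\mathbf 1_\Omega(z)\Big(\int w_z\Big)^n\pi(dz).$$

Draw $z$ from $\pi^*$, and then draw $X_1,\dots,X_n$ independently from $g_z$.

For $z\in\Omega$, the Hölder norm of $Z_{lj}$ in Assumption 3 is at most $CTK_j^{\beta_j}$. Moreover, $|\log w_z|\le C\eta_n$ and $|\nabla\log w_z|\le C\eta_n\max(k_1,k_2)$. If $\eta_n\to0$, it follows that $g_z\to1$ uniformly, so Assumption 2 and (3.1) apply. It also follows that $g_z$ is Hölder with exponent $\gamma$ and constant $C\eta_n\max(k_1,k_2)^\gamma$.

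LEMMA 2. *Let $K_1,K_2\le n^3$, $m\le\log n$, $\vartheta\to0$ and $\eta_n\to0$. Let $r^{(0)}$ and $r^{(1)}$ be linear combinations of the $Z_{lj}$, with nonrandom coefficients, that satisfy Assumption 3 on $\Omega$. For acyclic covariates, let $\Sigma_\theta$ be the covariance matrix of the values of $r^{(\theta)}$ when the pairs of fields are independent and have the laws of Lemma 1. Suppose that, in Frobenius norm,*

$$\|\Sigma_0-\Sigma_1-\kappa_nI\|_F=o_p(1)$$

*for nonrandom $\kappa_n\to0$. Then $R_n\ge|\kappa_n|/4$, even for normal errors. The same holds for $R_n(\gamma)$ if $\eta_n\max(k_1,k_2)^\gamma\to0$.*

PROOF. Under hypothesis $\theta$, use the regression function $r^{(\theta)}$ and independent $N(0,\sigma_\theta^2)$ errors, with $\sigma_0^2=M^{1/2}/2$ and $\sigma_1^2=\sigma_0^2+\kappa_n$. The covariates have the same law under both hypotheses. Given the covariates, the law of $z$ is proportional to

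$$\mathbf 1_\Omega(z)\prod_iw_z(X_i)\,\pi(dz).$$

For acyclic covariates this is the product of the laws in Lemma 1, conditioned on $\Omega$. Before conditioning, each of the at most $Cn^3\log n$ coordinates is standard normal, so $\Omega^c$ has probability $o(1)$, uniformly in the covariates.

The conditional law of $Y$ is therefore within $o(1)$ of $N(0,\Sigma_\theta+\sigma_\theta^2I)$ in total variation. These two covariance matrices have eigenvalues bounded away from zero, and their difference is $o_p(1)$ in Frobenius norm. The Kullback–Leibler divergence of the two normal laws is thus $o_p(1)$.

By (3.1) and Pinsker's inequality, the total variation distance between the two laws of the data tends to zero. Under one of the hypotheses, any estimator therefore errs by at least $|\kappa_n|/2$ with probability at least $1/2-o(1)$. □

PROOF OF THEOREM 2. If $\beta_1\ge1/4$, the normal model with $r=0$ and $g=1$ gives $R_n\ge cn^{-1/2}$.

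Let $\beta_1<1/4$. In Lemma 2 take $m=0$, $a_0=0$, $K_1\asymp n^{2/(1+4\beta_1)}$ and $K_2\asymp n^2$. Put $r^{(0)}=\delta Z_{01}$ and $r^{(1)}=0$, with $\delta=K_1^{-\beta_1}T^{-2}$. Then $\Sigma_0-\Sigma_1-\delta^2I=\delta^2N_1$, and $E\|\delta^2N_1\|_F^2\le C\delta^4n^2/K_1\to0$. Hence, for every $\gamma$,

$$R_n\ge R_n(\gamma)\ge c\,n^{-4\beta_1/(1+4\beta_1)}(\log n)^{-2}.\tag{3.4}$$

This settles the second case of (1.2).

It remains to treat $\beta_2<1/4$. Choose

$$t=(\log n\,\log\log n)^{1/2},\qquad m=\lceil3t^{-1}\log n\rceil,\qquad K_j\asymp(n^2e^t)^{\beta_{3-j}/(\beta_1+\beta_2)}.$$

Then $\vartheta\le e^{-t/2}$. By (3.1), with probability tending to one the covariates are acyclic and $(N_2N_1)^m=0$. Set

$$h=\frac1{m(\log n)^4},\qquad a_l^2=lh,\qquad\delta=\frac{(n^2e^t)^{-\lambda/4}}{(\log n)^2},$$

and, for $\theta=0,1$,

$$r^{(\theta)}=\delta\sum_{\substack{0\le l\le m\\ l\equiv\theta\ (\mathrm{mod}\ 2)}}\Big\{2^{-m}\binom ml\Big\}^{1/2}\,\frac{Z_{l1}-a_lZ_{l2}}{1-a_l^2}.$$

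We have $\eta_n\le16(m+1)/\log n\to0$. Assumption 3 holds on $\Omega$ because $\delta(m+1)TK_j^{\beta_j}\to0$.

By (3.2), on the event just described,

$$\Sigma_0-\Sigma_1=\delta^22^{-m}\sum_{l=0}^m(-1)^l\binom ml\Big\{\frac1{1-lh}\,I+\sum_{k<m}(lh)^kN_1(N_2N_1)^k\Big\}.$$

The inner sum is a polynomial in $l$ of degree less than $m$, so its $m$-th difference vanishes. Thus $\Sigma_0-\Sigma_1=\kappa_nI$ exactly, where

$$|\kappa_n|=\frac{\delta^2\,m!\,(h/2)^m}{\prod_{l=0}^m(1-lh)}\ge\delta^2\{2e(\log n)^4\}^{-m}\ge n^{-\lambda}e^{-Ct}.$$

Lemma 2 completes the proof. □

REMARK 2. A little smoothness of $g$ does not remove the effect. Let $\beta_2<1/4$ and $0<\epsilon<1$. Repeat the last argument with $t=\epsilon\log n$ and $h=n^{-2\epsilon^2}/m$. The Hölder condition in Lemma 2 holds with $\gamma=\epsilon^2/4$, and we obtain $R_n(\epsilon^2/4)\ge n^{-\lambda-9\epsilon}$.

REMARK 3. Consider the model with all interactions of order $q$ among at least $2q$ scalar covariates, each interaction having smoothness $s$. Under Assumptions 1 and 2, its minimax exponent is $\min(1/2,2s/q)$. The first construction in the proof of Theorem 1 gives the upper bound. Theorem 2, applied to two disjoint groups of $q$ covariates, gives the lower bound.

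## 4. Reducing the bias by iteration

The rest of the paper concerns blocks of equal dimension and smoothness.

ASSUMPTION 4. For all $j$ we have $d_j=d$ and $s_j=s\le1$, and $\beta=s/d<1/4$.

THEOREM 3. *Under Assumption 4,*

$$R_n\le n^{-2\beta}\exp\{-c(\log n)^{1/2}\}.$$

*Together with Theorem 2, this gives $R_n=n^{-2\beta}\exp\{-(\log n)^{1/2+o(1)}\}$.*

We first fix notation for this section and the next. Inner products and $L_2$ norms refer to Lebesgue measure. Let $P_j$ integrate out all blocks except the $j$-th. The orthogonal projection onto additive functions is

$$Pf=\sum_jP_jf-(p-1)\int f.$$

Partition each block into $K$ equal dyadic cubes, and let $\mathcal A$ be the resulting space of additive step functions. For a bounded function $w$, define the self-adjoint operator $G_w$ on $\mathcal A$ by $\langle f,G_wf'\rangle=\int ff'w$. Its operator norms for $L_2$ and $L_\infty$ are at most $2p\|w\|_\infty$.

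For a random $f\in\mathcal A$ put

$$\|f\|_*=\sup_x\{Ef(x)^2\}^{1/2}.$$

A nonrandom operator $O$ on $\mathcal A$ satisfies $\|Of\|_*\le\|O\|_\infty\|f\|_*$. Indeed, by the Hahn–Banach theorem, $(Of)(x)$ is a linear combination of values of $f$ whose coefficients have absolute sum at most $\|O\|_\infty$, and Minkowski's inequality applies.

LEMMA 3. *Let $1/B\le w\le B$, $S_w=I-G_w/B$ and $\varrho=1-B^{-2}$. Then, uniformly in $K$,*

$$\|S_w\|_2\le\varrho,\qquad\sum_{k\ge0}\|S_w^k\|_\infty\le C,\qquad\|G_w^{-1}\|_\infty\le C.$$

PROOF. The eigenvalues of $G_w$ lie in $[1/B,B]$, which gives the first bound. We may replace $w$ by its averages over the product cubes, so that $G_wf=P(wf)$. Then

$$P_jS_wf=(1-P_jw/B)P_jf-P_j\{w(f-P_jf)\}/B.$$

Since $f-P_jf$ does not depend on $x_j$, we get $\|P_jS_wf\|_\infty\le\varrho\|P_jf\|_\infty+\|f\|_2$. By induction,

$$\|P_jS_w^kf\|_\infty\le(\varrho^k+k\varrho^{k-1})\|f\|_\infty.$$

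Every additive $f$ satisfies $\|f\|_\infty\le2p\max_j\|P_jf\|_\infty$, so the second bound follows. The third follows from $G_w^{-1}=B^{-1}\sum_kS_w^k$. □

The estimator below approximates an inverse Gram matrix by a polynomial, as in Kong and Valiant (2018). It multiplies residuals from two independent fits, as in Newey and Robins (2018).

PROOF OF THEOREM 3. Fix $\eta>0$ with $4\eta^2<1-4\beta$. Put $m=\lceil\eta(\log n)^{1/2}\rceil$, and choose an integer $t_0\asymp\log n$ with $\varrho^{t_0}\le1/n$. Split the sample into $2(t_0+m)+1$ parts of size $n'\asymp n/\log n$. Starting from $\hat f_0=0$, use a new part for each of the steps

$$\hat f_{t+1}=\hat f_t+\frac1{Bn'}\sum_i\{Y_i-\hat f_t(X_i)\}\,Q(\cdot,X_i),\qquad t=0,\dots,t_0+m-1.$$

Here $Q$ denotes the orthogonal projection onto $\mathcal A$ and also its kernel. We take $K=K'\asymp n/(\log n)^2$ in the first $t_0$ steps and $K=K''\asymp ne^m$ in the last $m$ steps. Let $\hat f$ be the final iterate, and let $\hat f'$ be an independent copy built from other parts. The estimator is the average of $\{Y_i-\hat f(X_i)\}\{Y_i-\hat f'(X_i)\}$ over the remaining part.

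The recursion can be written as

$$\hat f_{t+1}=S_g\hat f_t+Q(gr)/B+\xi_t,\tag{4.1}$$

with martingale differences $\xi_t$. Since $\int Q(x,x')^2dx'\le pK$, we have

$$\|\xi_t\|_*^2\le\frac{CK}{n'}(1+\|\hat f_t\|_*^2),\qquad E\langle v,\xi_t\rangle^2\le\frac C{n'}(1+\|\hat f_t\|_*^2)\|v\|_2^2\tag{4.2}$$

for nonrandom $v$.

Without the noise term, the fixed point of (4.1) is the $L_2(g)$ projection of $r$ onto $\mathcal A$. It lies within $CK^{-\beta}$ of $r$ in $L_2$. By Lemma 3, $\bar f=E\hat f$ therefore satisfies

$$\|r-\bar f\|_2\le C\{\varrho^m(K')^{-\beta}+(K'')^{-\beta}\}\le n^{-\beta}e^{-cm}.$$

The bias of the estimator is $\int(r-\bar f)^2g$, which has the required order.

We turn to the variance. In the first phase $K'/n'\to0$, so (4.1), (4.2) and Lemma 3 give $\|\hat f_t\|_*\le C$ by induction. Each later step multiplies $1+\|\hat f_t\|_*$ by at most $C(K''/n')^{1/2}\le e^m$. Thus $\|\hat f_t\|_*\le Ce^{m^2}$ throughout. The variance of the estimator given $\hat f$ and $\hat f'$ consequently has expectation at most $Ce^{4m^2}/n'$.

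The conditional mean differs from its expectation by

$$-\langle\hat f-\bar f,\,g(r-\hat f')\rangle-\langle\hat f'-\bar f,\,g(r-\bar f)\rangle.$$

By (4.1), $\hat f-\bar f$ is a sum of nonrandom $L_2$ contractions applied to the $\xi_t$. By (4.2) and independence of the two fits, both inner products have second moment at most $Ce^{4m^2}(\log n)/n'$. The total variance is thus at most $n^{-1+4\eta^2+o(1)}$, which is smaller than $n^{-4\beta}$ by a power of $n$. □

## 5. Smooth covariate densities

THEOREM 4. *Suppose Assumption 4 holds, and put*

$$\gamma_*=\frac{2s(d-4s)}{3d+4s}.$$

*(a) If $0<\gamma<\gamma_*$, then, with $\omega=(2s+\gamma)/d$,*

$$R_n(\gamma)\ge n^{-3\omega/(2+2\omega)}(\log n)^{-4},\qquad\text{where}\quad\frac{3\omega}{2+2\omega}<\frac{4\beta}{1+4\beta}.$$

*(b) If $\gamma_*<\gamma\le1$, then*

$$c\,n^{-4\beta/(1+4\beta)}(\log n)^{-2}\le R_n(\gamma)\le Cn^{-4\beta/(1+4\beta)}.$$

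PROOF OF (a). The condition $\gamma<\gamma_*$ is equivalent to $\omega<8\beta/(3+4\beta)$. This gives the inequality between the exponents, and also $\omega<1/2$. In Lemma 2 take $m=1$ and

$$K_1=K_2=K\asymp n^{3/(2+2\omega)},\qquad a_0=0,\qquad a_1=a=K^{-\gamma/d}T^{-3}.$$

Put $\delta=K^{-\beta}T^{-2}$ and $r^{(l)}=\delta(Z_{l1}+Z_{l2})/(1+a_l)$. The smoothness requirements on $r^{(l)}$ and $g_z$ hold. With $\kappa_n=2a\delta^2/(1+a)$, formula (3.3) gives

$$\Sigma_0-\Sigma_1-\kappa_nI=-a\delta^2\,(I\ \ I)\,NJN(I-aJN)^{-1}(I\ \ I)^\top .$$

Since $K/n$ grows like a power of $n$, we have $\vartheta\to0$. For the same reason, a union bound shows that, with probability tending to one, every index has at most $C$ neighbors. On that event the operator norms of $N$ and $(I-aJN)^{-1}$ are bounded. Also, $\|NJN\|_F^2$ is then at most a constant times the number of alternating walks of length two, whose expectation is at most $Cn^3/K^2$.

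The last display therefore has Frobenius norm $O_p(a\delta^2n^{3/2}/K)=o_p(1)$. As $\kappa_n\asymp K^{-\omega}T^{-7}$, Lemma 2 proves (a). □

For (b) we adapt the truncated higher order expansions of Robins et al. (2008). Both the density and the residual function are decomposed into resolution levels.

PROOF OF (b). The lower bound is (3.4). For the upper bound we may assume $\gamma\le s$, because $\gamma_*<s$. Put

$$\alpha=\gamma/d\le\beta,\qquad\zeta=\frac{1-4\beta}{1+4\beta},\qquad\rho_n=n^{-4\beta/(1+4\beta)}=n^{-2\beta(1+\zeta)}=n^{(\zeta-1)/2}.$$

The condition $\gamma>\gamma_*$ becomes

$$\alpha(2+\zeta)>2\beta\zeta.\tag{5.1}$$

Let $q=2^d$. Take nested dyadic partitions at levels $l=0,\dots,L$, with $n_l\asymp nq^l$ cubes per block and $q^L\asymp n^\zeta$. Let $A_l$ average over the product cubes of level $l$; it commutes with $P$. Put $D_0=A_0$ and $D_l=A_l-A_{l-1}$. Write $\mathcal A_l$ for the additive step functions of level $l$. All operators $G_w$ now act on $\mathcal A_L$.

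From half of the sample, compute a dyadic histogram $\tilde g$ with about $n^{1/4}$ equal cubes, and truncate it to $[1/B,B]$. By Hoeffding's inequality there is a $c_0>0$ such that $\|\tilde g-g\|_\infty\le n^{-c_0}$ with probability at least $1-1/n$. We will truncate the final estimator to $[0,M^{1/2}]$, so the exceptional event is negligible. We condition on a $\tilde g$ satisfying this bound, and fix an integer $m\ge1/c_0$.

*Step 1: expansion.* Define

$$V=G_{\tilde g}^{-1},\qquad\Delta_0=G_{\tilde g-A_0g},\qquad\Delta_l=-G_{D_lg}\ \ (l\ge1),\qquad v_l=PD_l(gr).$$

In both operator norms we have $\|V\|\le C$, $\|\Delta_0\|\le Cn^{-c_0}$, and $\|\Delta_l\|\le Cn_l^{-\alpha}$ for $l\ge1$. The sum $\Delta=\sum_l\Delta_l$ equals $G_{\tilde g-g}$. Hence

$$G_g^{-1}=\sum_{k<m}(V\Delta)^kV+O(1/n).$$

Both $V$ and $\Delta_0$ preserve $\mathcal A_0$. By the same expansion,

$$f_0=\sum_{k<m}(V\Delta_0)^kVv_0$$

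belongs to $\mathcal A_0$ and is within $O(1/n)$ of the $L_2(g)$ projection of $r$ onto $\mathcal A_0$. In particular, $u=r-f_0$ satisfies $\|u\|_2\le Cn^{-\beta}$, and

$$\sigma^2+\int u^2g=E\{Y-f_0(X)\}^2=EY^2-\langle v_0,f_0\rangle+O(1/n).$$

Put $b_l=PD_l(gu)$ and $b=\sum_lb_l$. Then $\|b_0\|_2=O(1/n)$, and $b_l=v_l+\Delta_lf_0$ for $l\ge1$. For such $l$, the operator $D_l$ annihilates $(A_{l-1}g)(A_{l-1}u)$, and $u-A_{l-1}u=r-A_{l-1}r$. Therefore

$$\|b_l\|_2\le C(n^{-\beta}n_l^{-\alpha}+n_l^{-\beta})\le Cn_l^{-\beta}.\tag{5.2}$$

The last step uses $(\beta-\alpha)\zeta\le\alpha$, a consequence of (5.1).

The squared $L_2(g)$ norm of the projection of $u$ onto $\mathcal A_L$ is $\langle b,G_g^{-1}b\rangle$. It differs from $\int u^2g$ by $O(n_L^{-2\beta})=O(\rho_n)$. We conclude that

$$\sigma^2=EY^2-\langle v_0,f_0\rangle-\sum\langle b_i,V\Delta_{l_1}V\cdots\Delta_{l_k}Vb_j\rangle+O(\rho_n).\tag{5.3}$$

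The sum runs over $0\le k<m$, $1\le i,j\le L$ and $0\le l_1,\dots,l_k\le L$. The number of terms is bounded by a power of $\log n$.

*Step 2: truncation.* Define the *cost* $\chi$ of a term as the sum of its levels $i,j,l_1,\dots,l_k$ minus the largest of them. Let $h$ be the number of positive levels among $l_1,\dots,l_k$. For a small $\eta>0$, discard the terms with $h\ge1$ and $\chi>(1-\eta)L$. By (5.2), each term is bounded in absolute value by

$$Cn^{-2\beta-h\alpha}\,q^{-\beta(i+j)-\alpha(l_1+\dots+l_k)}.$$

Suppose $h=1$, with positive level $l$. Then $i+j\ge\chi$ and $i+j+l\ge3\chi/2$, so $\beta(i+j)+\alpha l\ge(\beta+\alpha/2)\chi$. If $h\ge2$, we use $\beta(i+j)+\alpha(l_1+\dots+l_k)\ge\alpha\chi$. In these two cases a discarded term is at most

$$Cn^{-2\beta-\alpha-(\beta+\alpha/2)(1-\eta)\zeta}\qquad\text{and}\qquad Cn^{-2\beta-2\alpha-\alpha(1-\eta)\zeta},$$

respectively. By (5.1), both bounds are smaller than $\rho_n$ by a power of $n$ if $\eta$ is small enough. The discarded terms thus sum to $o(\rho_n)$.

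*Step 3: estimation.* Substitute $b_l=v_l+\Delta_lf_0$ and the definition of $f_0$. By self-adjointness, each retained term becomes a sum of a bounded number of chains

$$\langle v_{l_0},V\Delta_{l_1}V\cdots\Delta_{l_k}Vv_{l_{k+1}}\rangle,\qquad k\le3m-1.\tag{5.4}$$

These chains have the same positive levels as the term, and hence the same cost. Likewise, $\langle v_0,f_0\rangle$ is a sum of $m$ chains of cost zero.

Split the second half of the sample into $3m+1$ parts of size of order $n$. Estimate each factor $v_l$ or $\Delta_l$ in (5.4) from a different part. To do so, replace the averages $A_lg$ by histograms $\hat g_l$, and the averages $A_l(gr)$ by histograms weighted with the $Y_i$. The resulting estimator of the chain is unbiased.

Let $f,f'\in\mathcal A_L$ be random functions, independent of each other and of the part in use. We claim that

$$\|\hat v_l\|_*\le Cq^{l/2},\qquad\|\hat\Delta_lf\|_*\le Cq^{l/2}\|f\|_*,\tag{5.5}$$

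$$E\langle f,\hat v_l-v_l\rangle^2\le\frac Cn\|f\|_*^2,\qquad E\langle f,(\hat\Delta_l-\Delta_l)f'\rangle^2\le\frac Cn\|f\|_*^2\|f'\|_*^2.\tag{5.6}$$

For (5.5), note that $P_j\hat g_l$ is a histogram of one block with $n_l$ cubes. Its second moment at each point is at most $C(1+n_l/n)\le Cq^l$. Minkowski's inequality, applied given the part, yields $\|P_j(\hat g_lf)\|_*\le Cq^{l/2}\|f\|_*$, and the formula for $P$ gives the bound for $\hat\Delta_l$. The bound for $\hat v_l$ follows in the same way, since $E(Y^2\mid X)$ is bounded.

Up to sign, the two inner products in (5.6) are centered averages of $Y_i(D_lf)(X_i)$ and of $D_l(ff')(X_i)$. As $D_l$ is an $L_2$ contraction and $g\le B$, (5.6) follows.

Now take an estimated chain and replace its factors by their means one at a time, beginning with a factor of the largest level. Each difference in this telescoping sum has one centered factor, to which we apply (5.6). The factors already replaced are bounded in supremum norm. The factors not yet replaced are controlled by (5.5), and their levels sum to at most $\chi$. Thus a chain of cost $\chi$ is estimated with standard deviation at most $C(q^\chi/n)^{1/2}$.

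The standard deviations for the terms with $h=0$ sum to at most

$$Cn^{-1/2}\sum_{i,j\le L}q^{\min(i,j)/2}\le C(q^L/n)^{1/2}\le C\rho_n.$$

The retained terms with $h\ge1$ have $\chi\le(1-\eta)L$ and together contribute $o(\rho_n)$. Finally, $\langle v_0,f_0\rangle$ is estimated with error $O(n^{-1/2})$, and so is $EY^2$ by its sample mean. Inserting these estimators into (5.3) proves (b). □

REMARK 4. Several cases remain open. For vector-valued blocks with $s_1>1$ and $\bar\beta_1<\bar\beta_2$, which requires $d_1\ge5$, Theorem 2 applies but we do not claim that it is sharp. Theorems 3 and 4 are proved only under Assumption 4, and Theorem 4 does not cover $\gamma=\gamma_*$. Our estimators use the smoothness indices, and those of Sections 4 and 5 also use the bound $B$.
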